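# A SHORT PROOF THAT INDEL PARSIMONY IS NP-COMPLETE

Claude

*Autonomous unpublished manuscript*

The Indel Parsimony Problem asks for a cheapest history of insertions and deletions that accounts for the gaps of a given multiple alignment on a given phylogenetic tree. Chindelevitch, Li, Blais and Blanchette proved that its decision version is NP-complete on trees of unbounded degree, both with unit costs and with affine costs supplied in the input. We give a short, self-contained proof of this theorem. The alignment is read off a Boolean formula, and one count, made separately at each leaf, verifies the reduction. We then use the same alignment to show that the unit-cost problem is NP-complete on binary trees, which answers a question of those authors.

Keywords: Indel parsimony; Ancestral sequence reconstruction; Phylogenetic trees; NP-completeness.

## 1. Background and Motivation

To reconstruct an ancestral DNA sequence from an alignment of its descendants, one must decide which columns were present in the ancestor. The parsimony criterion prefers the answer that needs the cheapest set of insertions and deletions (indels) along the branches of the tree. One indel can cover many columns, so the decisions for different columns interact. Chindelevitch et al. [1] formalized this task as the Indel Parsimony Problem and proved it NP-complete on trees of unbounded degree.

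In this paper, we give a simpler proof of their theorem. Each literal occurrence in a formula becomes a leaf with four nucleotides. This leaf can be reached from its parent with three indels exactly when one prescribed column is the parent's first nucleotide in one block of the alignment, and another is the parent's last nucleotide in a later block. Otherwise it needs at least four. A block has only one first and one last nucleotide, and this competition encodes both the clauses and the variables.

After reviewing earlier work and fixing the definitions, we state the theorem together with its extension to binary trees under unit costs. Appendix A contains the whole proof of the original theorem, and Appendix B contains the extension. The only outside result used is the NP-completeness of 3SAT.

## 2. Related work

The closest work is the proof of Chindelevitch et al. [1, Appendix A]. It converts a formula into a graph of triangles and cycles, realizes that graph by pairs of intervals, adjusts the intervals to meet four further conditions, and encodes them as an alignment on a star. The analysis then restricts the ancestor to a special form and removes overlapping intervals by a recursive exchange argument.

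From that proof we keep the star, the rows with four 1's that can each save one indel, and the use of auxiliary rows to force columns into the ancestor. We dispense with the graph, the interval realization and both intermediate interval problems. Our bound on the cost of a leaf holds for every admissible ancestor, so the special form and the exchange argument are not needed either. Two other ingredients are classical. Choosing one literal per clause without contradiction is the idea of Karp's reduction to CLIQUE [3], and tying copies of a variable together by a cycle of implications is the device used by Tovey [7].

Other work on indel parsimony is mostly algorithmic. Fredslund et al. [2] give an exact method with exponential worst-case running time, and Snir and Pachter [6] reconstruct parsimonious indel histories for mammalian data. Moutet et al. [4] study the deletion-only problem, where an optimal solution can be found in polynomial time. Mrzik et al. [5] provide a recent survey. We know of no other proof of the theorem of [1], and of no earlier resolution of the binary unit-cost case.

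## 3. Problem definition

We use the model of [1]. Let $T=(V_T,E_T)$ be a rooted tree. An alignment $\mathcal A$ with $L$ columns assigns a binary row $A_u$ to each leaf $u$, with 1 for a nucleotide and 0 for a gap. Every row, whether observed or ancestral, is padded with a 1 at positions $0$ and $L+1$. We leave this padding implicit when describing rows.

### 3.1. *Basic definitions*

**Definition 1 (Anchors and indels).** Let $x$ be the row of a parent and $x'$ the row of its child. An *anchor* is a position where both rows are 1. A *segment* is the set of positions strictly between two consecutive anchors. A segment carries one *deletion* if it has a position $i$ with $(x[i],x'[i])=(1,0)$, and one *insertion* if it has a position with $(x[i],x'[i])=(0,1)$. The *length* of either indel is the number of such positions in the segment.

**Definition 2 (Indel distance).** The distance $d(x,x')$ is the total cost of the indels in all segments. In the *unit-cost model*, each indel costs 1. In the *affine model*, an insertion of length $l\ge1$ on edge $e$ costs $\alpha_e l+\beta_e$, and a deletion costs $\delta_e l+\gamma_e$. These parameters are non-negative rationals supplied with the input.

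**Definition 3 (Admissible extension).** An assignment of rows to the internal nodes is *admissible* if, whenever two leaves have a 1 in the same column, so does every node on the path between them. Its *cost* is $\sum_{(u,v)\in E_T}d(A_u,A_v)$.

### 3.2. *The Indel Parsimony Problem*

We work with the decision version.

INDEL PARSIMONY DECISION PROBLEM (IPDP)

**Given:** A rooted tree $T$, an alignment $\mathcal A$ on its leaves, and an integer $K$.

**Question:** Is there an admissible extension of cost at most $K$?

## 4. Computational complexity

Our main purpose is to reprove the following result.

**Theorem 4.1 (Chindelevitch et al. [1]).** *On trees of unbounded degree, the IPDP is NP-complete in the unit-cost model, and in the affine model with parameters given in the input. Both statements hold even for star trees.*

**Proof.** The reduction is given in Appendix A. □

These are the two cost models defined in [1]. That paper also obtains hardness on binary trees by making indels very expensive on internal edges, and asks what happens when all indels cost 1. It turns out that no expensive edges are needed.

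**Theorem 4.2.** *In the unit-cost model, the IPDP is NP-complete on rooted binary trees.*

**Proof.** Appendix B adapts the same reduction. □

## 5. Conclusion and future work

Under unit costs, one alignment shows that indel parsimony is NP-complete both on stars and on binary trees. The construction leaves some questions unanswered:

- Our binary trees have linear depth. Is the unit-cost problem also hard on balanced binary trees?
- Our instances have no length penalty. What is the complexity when all four affine parameters are fixed positive constants, the same on every edge?

## Appendix A. NP-completeness proof for star trees

We reduce from 3SAT, the NP-complete problem of deciding whether a conjunction of clauses, each with at most three literals, is satisfiable [3].

### A.1. *Definitions*

Given a 3SAT formula, give every occurrence of a variable a fresh name, keeping its sign, and call the result $\Phi_1$. For each original variable, with fresh names $y_1,\dots,y_k$, form the clauses
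$$(\bar y_1\vee y_2),\ (\bar y_2\vee y_3),\ \dots,\ (\bar y_k\vee y_1).$$
For $k=1$ this is the single clause $(\bar y_1\vee y_1)$. Let $\Phi_2$ be the conjunction of all these new clauses. It says precisely that copies of the same variable are equal, so $\Phi=\Phi_1\wedge\Phi_2$ is satisfiable if and only if the original formula is.

Each variable $y$ of $\Phi$ has exactly three occurrences:

- $a_y$, in $\Phi_1$;
- $b_y$, in $\Phi_2$, with the same sign as $a_y$;
- $c_y$, in $\Phi_2$, with the opposite sign.

Let $\Phi$ have $m$ clauses and $N$ occurrences. A *selection* is a set of occurrences that has at most one member in each clause and never contains $c_y$ together with $a_y$ or $b_y$. Then $\Phi$ is satisfiable if and only if there is a selection of size $m$. Indeed, a satisfying assignment lets us pick one true occurrence per clause, and the literals of any selection can be made true simultaneously.

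### A.2. *The alignment*

Arrange the columns in *blocks*, from left to right:

1. an empty block;
2. a block for each clause of $\Phi_1$, with one column per occurrence in the clause;
3. a block for each variable $y$, with three columns, for $b_y,a_y,c_y$ **in this order**;
4. a block for each clause of $\Phi_2$, with one column per occurrence in the clause;
5. an empty block.

Let $z$ be the number of blocks. Enclose each block between two further columns of its own, its *opening* and *closing brackets*. Brackets are not counted as part of the block.

Each occurrence $o$ now owns two columns $p_o<q_o$, lying in different blocks. Its row $R_o$ has exactly four 1's: at $p_o$, at $q_o$, at the opening bracket of the block of $p_o$, and at the closing bracket of the block of $q_o$. Add four *guard* rows. Two have their 1's exactly at the opening brackets, and two exactly at the closing brackets (see Figure 1).

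```
          clause       variable      clause      clause
          of a_y          y          of b_y      of c_y
        [ . a . ] ... [ b a c ] ... [ b . ] ... [ . c ]
a_y     1 0 1 0 0 ... 0 0 1 0 1 ... 0 0 0 0 ... 0 0 0 0
b_y     0 0 0 0 0 ... 1 1 0 0 0 ... 0 1 0 1 ... 0 0 0 0
c_y     0 0 0 0 0 ... 1 0 0 1 0 ... 0 0 0 0 ... 0 0 1 1
guard   1 0 0 0 0 ... 1 0 0 0 0 ... 1 0 0 0 ... 1 0 0 0
guard   0 0 0 0 1 ... 0 0 0 0 1 ... 0 0 0 1 ... 0 0 0 1
```

Fig. 1. The rows of the three occurrences of a variable $y$, and one guard of each kind.

Say that a row $x$ *fits* $o$ if $p_o$ is the first 1 of $x$ in its block and $q_o$ is the last 1 of $x$ in its block.

**Lemma A1.** *Let $x$ have a 1 at every bracket. In the unit-cost model:*

*(i) The distance from $x$ to each guard is $z$.*

*(ii) If $x$ fits $o$, then $d(x,R_o)=3$. Otherwise $d(x,R_o)\ge4$, with equality when $x[p_o]=x[q_o]=0$.*

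**Proof.** A guard needs no insertion. It has $z$ nonempty segments, each containing a bracket of the other kind and hence one deletion. This proves (i).

For (ii), let $s<p<q<t$ be the four 1's of $R_o$. The brackets $s$ and $t$ are anchors. The segments before $s$ and after $t$ each contain the brackets of an empty block, so each costs exactly one deletion. There is also a deletion between $s$ and $t$, because a bracket lies between $p$ and $q$.

If $x[p]=x[q]=1$, there is no insertion, and the segment $(p,q)$ carries one deletion. The total is therefore 3 if $x$ has no 1 in $(s,p)$ or $(q,t)$, which means that $x$ fits $o$, and at least 4 otherwise.

If $x[p]=0$ or $x[q]=0$, there is an insertion, and the total is at least 4. When both are 0, the interval $(s,t)$ is a single segment, and the total is exactly 4. □

### A.3. *Proof of Theorem 4.1*

In both models the IPDP is in NP, since the admissibility and cost of a given extension can be checked in polynomial time. Unit costs are the affine costs with $\alpha_e=\delta_e=0$ and $\beta_e=\gamma_e=1$, so it suffices to prove hardness for them.

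Place the $N+4$ rows at the leaves of a star rooted at its centre, and set
$$K=4z+4N-m.$$
The instance is built in polynomial time. Every bracket has a 1 in at least two leaves, and every owned column in exactly one. Hence a root row $x$ is admissible if and only if it has a 1 at every bracket. We show that cost at most $K$ is attainable if and only if there is a selection of size $m$.

First, let $S$ be such a selection. Let $x$ have its 1's at the brackets and at the columns owned by members of $S$. Every clause block then has a single 1. A variable block has at most one 1 or reads $110$, in which case the column $p_{b_y}$ is first and the column $q_{a_y}$ is last. Thus $x$ fits all $m$ members of $S$, and it is 0 at both columns of every other occurrence. By Lemma A1, the cost is $4z+3m+4(N-m)=K$.

Conversely, let $x$ be admissible with cost at most $K$, and let $S$ be the set of occurrences that it fits. By Lemma A1, the cost is at least $4z+4N-|S|$, so $|S|\ge m$. In its clause block, a member of $S$ owns the first 1 if the clause is in $\Phi_1$, and the last 1 if the clause is in $\Phi_2$. So $S$ has at most one member per clause. If $c_y\in S$, the first 1 in the block of $y$ is in the third column, so the block reads $001$ and neither $a_y$ nor $b_y$ is in $S$. Hence $S$ is a selection of size $m$. □

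## Appendix B. NP-completeness proof for binary trees

To prove Theorem 4.2, keep the rows and the bound $K$ of Appendix A, and change only the tree. Take a path $v_0,r,v_1,\dots,v_N,v_{N+1}$, called the *spine*, and root it at $r$. Attach one guard of each kind to $v_0$ and the other two guards to $v_{N+1}$. Attach the $N$ rows $R_o$ to $v_1,\dots,v_N$, one to each, in any order. Every internal node has exactly two children.

The path between two equal guards contains the whole spine. An extension is therefore admissible if and only if every spine row has a 1 at every bracket. Membership in NP holds as before.

Given a selection of size $m$, put the row $x$ built from it in Section A.3 at every spine node. The spine edges cost nothing, and the total is $K$.

Conversely, take an admissible extension of cost at most $K$. Let $F$ be the set of occurrences $o$ such that the row at the parent of $R_o$ fits $o$. For a block $Z$, let $\sigma(Z)$ be the number of spine edges whose two rows differ in $Z$. All brackets are anchors on spine edges, so such an edge pays at least 1 for each block in which its rows differ. With Lemma A1, this gives
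$$K\ \ge\ 4z+4N-|F|+\sum_Z\sigma(Z),\qquad\text{that is,}\qquad |F|-\sum_Z\sigma(Z)\ \ge\ m.$$
We turn $F$ into a selection by discarding at most $\sigma(Z)$ occurrences for each block $Z$.

- Let $Z$ be a clause block. The spine rows show at most $\sigma(Z)+1$ different patterns in $Z$. Each member of $F$ in this clause owns the first 1 of some pattern (for a clause of $\Phi_1$) or the last 1 of some pattern (for a clause of $\Phi_2$). So there are at most $\sigma(Z)+1$ such members. If there are several, discard all but one.
- Let $Z$ be the block of a variable $y$. If $\sigma(Z)\ge1$, discard $c_y$ if it is present. If $\sigma(Z)=0$, discard nothing. In that case $c_y\in F$ implies that every spine row reads $001$ in $Z$, so $a_y,b_y\notin F$.

What remains is a selection of size at least $m$, hence exactly $m$. Thus the binary instance has an admissible extension of cost at most $K$ if and only if the original formula is satisfiable. □
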